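\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tn}{{\otimes n}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\dsbs}{\mathsf{DSBS}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{\mathsf{Cov}}

\title{A Short Proof of Stability in Distributed Simulation\\ of Doubly Symmetric Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties who cannot communicate wish to turn $n$ samples of a doubly symmetric binary source with parameter $p$ into $n$ samples of one with parameter $p+\delta\le 1/2$, up to KL divergence $\epsilon$. Berg, Shayevitz, Kim and Wang showed that, for fixed $0<p<1/2$ and $\epsilon,\delta=o(1/n)$, every such scheme is close in total variation to a scalar one, and that this can fail when $\epsilon$ or $\delta$ is $\omega(1/\sqrt n)$. We give a short, self-contained proof of both statements. It handles deterministic and randomized schemes together, and it derives the Friedgut--Kalai--Naor inequality that it needs from a single value of a characteristic function. We also show that the restriction $0<p<1/2$ is necessary, and that neither $o(1/n)$ can be replaced by $O(1/n)$. For completeness, we include a direct proof of the same authors' single-letter sufficient condition for simulation over finite alphabets, in its strict-inequality form, and show that equality does not suffice in general.
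\end{abstract}

\section{Introduction and Main Results}

Suppose that Alice holds $U^n$ and Bob holds $V^n$, where $(U^n,V^n)\sim p_{UV}^\tn$. They have private randomness but cannot communicate. Alice applies a channel $p_{X^n|U^n}$ to her sequence, and Bob applies a channel $p_{Y^n|V^n}$ to his. We call this pair of channels an \emph{$(n,\epsilon)$-simulation} of $p_{XY}$ from $p_{UV}$ if
\begin{align}
D\left(p_{X^nY^n}\,\|\,p_{XY}^\tn\right)\le\epsilon .
\end{align}
The target $p_{XY}$ is \emph{simulable} if, for each $\epsilon>0$, such a pair exists for all large $n$. Throughout, alphabets are finite and logarithms are natural.

Berg, Shayevitz, Kim and Wang~\cite{BSKW} gave two theorems about this model. (We refer to the arXiv version of their paper.) The first is a sufficient condition in terms of the G\'acs--K\"orner common part $K$ of $(U,V)$, the finest random variable that is both a function of $U$ and a function of $V$~\cite{GK}.

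\begin{theorem}[{\cite[Theorem 2]{BSKW}}, with strict inequality]\label{thm:region}
If $W-K-(U,V)$ and $X-(U,W)-(V,W)-Y$ are Markov chains and $H(K)>I(X,Y;K,W)$, then $p_{XY}$ is simulable from $p_{UV}$.
\end{theorem}

The statement in~\cite{BSKW} also allows equality. Its proof there uses the strict inequality, and Appendix~\ref{app:equality} shows that the equality case is false in general.

The second theorem takes up most of~\cite{BSKW} and is our main subject. Write $\dsbs(p)$ for the law of two uniform bits that differ with probability $p$. For a permutation $\sigma$ of $[n]$, let $\sigma(x^n)=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. Given $\sigma$ and scalar channels $q_{X_i|U_i}$ and $q_{Y_i|V_i}$, the distance of a simulation from being scalar is measured by the random variables
\begin{align}
D_1&=\dtv\Big(p_{\sigma(X^n)|U^n}(\cdot\mid U^n),\ \prod_{i=1}^n q_{X_i|U_i}(\cdot\mid U_i)\Big),\\
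D_2&=\dtv\Big(p_{\sigma(Y^n)|V^n}(\cdot\mid V^n),\ \prod_{i=1}^n q_{Y_i|V_i}(\cdot\mid V_i)\Big).
\end{align}

\begin{theorem}\label{thm:dsbs}
Let $0<p<\frac12$, $0\le\delta\le\frac12-p$ and $\epsilon\ge0$, and consider $(n,\epsilon)$-simulations of $\dsbs(p+\delta)$ from $\dsbs(p)$.
\begin{enumerate}
\item[(a)] Suppose that
\begin{align}
\eta:=\frac{11\left(n\delta+\sqrt{2n\epsilon}\right)}{p(1-2p)}<\frac14 .
\end{align}
Then for every such simulation there are a permutation $\sigma$ and scalar channels with $\E D_1+\E D_2\le\eta$. In particular, if $p$ is fixed and $\epsilon,\delta=o(1/n)$, then $D_1,D_2\to0$ in probability.
\item[(b)] Suppose that $n\ge4$, and that $\delta\ge\sqrt{2/n}$ or $\epsilon\ge 4/(p^2n)$. Then there is such a simulation with $D_1,D_2\ge\frac1{20}$ for all inputs, all $\sigma$ and all scalar channels.
\end{enumerate}
\end{theorem}

For $0<p<\frac12$ this contains both parts of~\cite[Theorem 3]{BSKW}, whose converse assumes $\delta=\omega(1/\sqrt n)$ or $\epsilon=\omega(1/\sqrt n)$. That theorem is stated for $0\le p\le\frac12$, although the estimates in its proof divide by $p(1-2p)$. At the two endpoints its direct part is false, and its converse holds for all $\epsilon$ and $\delta$:

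\begin{proposition}\label{prop:endpoints}
Let $p\in\{0,\frac12\}$ and $0\le\delta\le\frac12-p$. There is an $(n,0)$-simulation of $\dsbs(p+\delta)$ from $\dsbs(p)$ with $\E D_1,\E D_2\ge 1-2^{-\lfloor n/3\rfloor/4}$ for all $\sigma$ and all scalar channels.
\end{proposition}

The proof of part (a) in~\cite{BSKW} passes through four successively more general cases and twelve lemmas. It conditions on the private randomness, controls the conditional biases through maximal correlation, and quotes the Friedgut--Kalai--Naor (FKN) theorem~\cite{FKN}. Our proof has two short lemmas, one of which is the FKN inequality itself. Two observations account for the difference.

First, if a random sign sum $L=\sum_jc_jU_j$ is usually near $\pm1$, then $\E\cos(\pi L)=\prod_j\cos(\pi c_j)$ is near $-1$. When $\sum_j c_j^2\le1$, this leaves room for only one sizeable coefficient. Second, we apply this fact to the \emph{average} of Alice's and Bob's conditional means. Conditional means absorb the private randomness, and averaging them gives both parties the same coordinate and the same sign.

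For part (b), we split independent noise on two coordinates into two dependent noises, one for each party. This one construction covers both alternatives in the hypothesis.

\subsection*{Related work}

Simulation without communication goes back to G\'acs and K\"orner~\cite{GK}, Wyner~\cite{Wyner} and Witsenhausen~\cite{Wits}. Kamath and Anantharam~\cite{KA} gave obstructions based on hypercontractivity, and Khorasgani, Maji and Nguyen~\cite{KMN} studied a cryptographic variant for binary sources. The outline of our proof of Theorem~\ref{thm:dsbs}(a) comes from~\cite{BSKW}: apply Pinsker's inequality to each coordinate, deduce concentration on the first Fourier level, find a nearby dictator, and rule out repeated dictators.

The FKN theorem has several proofs. The first one in~\cite{FKN}, rewritten in~\cite{FKN2}, rests on a refinement of Khintchine's inequality due to K\"onig, Sch\"utt and Tomczak-Jaegermann. The proof in O'Donnell's book~\cite{OD} uses hypercontractivity and the Paley--Zygmund inequality. Jendrej, Oleszkiewicz and Wojtaszczyk~\cite{JOW} and Rubinstein and Safra~\cite{RS} gave elementary proofs of more general statements, and Buhai, Mazzali and Wrzos-Kaminska~\cite{BMW} recently gave a degree-four sum-of-squares proof. Bounding the product of cosines attached to a sign sum is a classical device in Littlewood--Offord theory; see Hal\'asz~\cite{Halasz}. Setting aside the largest coefficient, so that the others are at most $1/\sqrt2$, is also standard~\cite{Kindler}. We have not seen FKN derived from the single frequency $\pi$ as below.

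The coding scheme for Theorem~\ref{thm:region} is that of~\cite{BSKW}, where it is analyzed through Cuff's soft-covering lemma~\cite{Cuff}. We use instead the Jensen argument for channel resolvability, known from Hayashi~\cite{Hayashi}, Hayashi and Matsumoto~\cite{HM}, and Hou and Kramer~\cite{HK}. We claim no new idea in that proof.

\subsection*{Organization}

Section~\ref{sec:prelim} collects standard facts and proves the FKN inequality. Section~\ref{sec:region} proves Theorem~\ref{thm:region}. Section~\ref{sec:binary}, which is independent of Section~\ref{sec:region}, proves Theorem~\ref{thm:dsbs}. Section~\ref{sec:summary} is a brief discussion, and the appendix treats the boundary cases of the two theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Background and Notation}

Let $\dtv(P,Q)=\max_F|P(F)-Q(F)|$. If $|\varphi|\le1$, then $|\E_P\varphi-\E_Q\varphi|\le2\dtv(P,Q)$. Pinsker's inequality and the bound $\ln x\le x-1$ give
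\begin{align}\label{eq:pinsker}
2\dtv(P,Q)^2\le D(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)} .
\end{align}
Now let $Q=\prod_iQ_i$ be a product measure, and let $P$ have marginals $P_i$. Then
\begin{align}\label{eq:superadd}
D(P\|Q)=\sum_iD(P_i\|Q_i)+\Big(\sum_iH(P_i)-H(P)\Big)\ge\sum_iD(P_i\|Q_i).
\end{align}
If the events $F$ and $G$ depend on disjoint sets of coordinates, then $Q(F\cap G)=Q(F)Q(G)$. Each of these three probabilities changes by at most $\dtv(P,Q)$ when $Q$ is replaced by $P$, so
\begin{align}\label{eq:test}
|P(F\cap G)-P(F)P(G)|\le3\dtv(P,Q).
\end{align}

\subsection{Boolean Functions and Fourier Analysis}

Bits take values in $\{-1,1\}$. In this subsection $U^n$ is uniform on $\{-1,1\}^n$. The monomials $u^S=\prod_{j\in S}u_j$, $S\subseteq[n]$, form an orthonormal basis, so any real function on the cube can be written as $f=\sum_S\hat f_Su^S$, with $\hat f_S=\E[f(U^n)U^S]$ and $\sum_S\hat f_S^2=\E f(U^n)^2$. If the pairs $(U_j,V_j)$ are i.i.d.\ $\dsbs(p)$ and $\rho=1-2p$, then $\E[U^SV^T]$ equals $\rho^{|S|}$ for $S=T$ and vanishes otherwise. Hence
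\begin{align}\label{eq:cov}
\Cov\big(f(U^n),g(V^n)\big)=\sum_{S\ne\emptyset}\rho^{|S|}\hat f_S\hat g_S .
\end{align}

\begin{lemma}[FKN inequality]\label{lem:fkn}
Let $h:\{-1,1\}^n\to[-1,1]$, and put $c_j=\hat h_{\{j\}}$ and $\lambda=1-\sum_jc_j^2$. Then
\begin{align}
1-\max_jc_j^2\le11\lambda .
\end{align}
\end{lemma}

\begin{proof}
Let $L=\sum_jc_jU_j$, and let $R$ be a bit with $\E[R\mid U^n]=h(U^n)$. Since $\E[RL]=\E L^2=1-\lambda$, we have $\E(L-R)^2=\lambda$. Since $R=\pm1$, we have $\cos\pi(L-R)=-\cos\pi L$. Independence of the $U_j$ and the bound $\cos x\ge1-x^2/2$ now give
\begin{align}\label{eq:cos}
-\prod_j\cos\pi c_j=-\E\cos\pi L=\E\cos\pi(L-R)\ge1-\frac{\pi^2}{2}\lambda .
\end{align}
Assume that $|c_1|$ is largest, so that $c_j^2\le\frac12$ for $j\ge2$. For $x^2\le\frac12$ we have $|\cos\pi x|\le2^{-x^2}$. Indeed, $0\le\cos\pi x\le e^{-\pi^2x^2/2}$ when $|x|\le\frac12$, and $|\cos\pi x|\le2^{-1/2}$ when $\frac12\le|x|\le\frac34$. Thus, with $r=\sum_{j\ge2}c_j^2\in[0,1]$, the left side of~\eqref{eq:cos} is at most $2^{-r}\le1-r/2$. It follows that $r\le\pi^2\lambda$, and so $1-c_1^2=\lambda+r\le(1+\pi^2)\lambda\le11\lambda$.
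\end{proof}

\section{The Achievable Region}\label{sec:region}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Put $Z=(X,Y)$, and write $p(\cdot)$ for the single-letter laws in the theorem and for their $n$-fold products. Draw codewords $a(k^n)\sim p_{W|K}^\tn(\cdot\mid k^n)$ independently over all $k^n$. Both parties compute $W^n=a(K^n)$. Alice passes $(U^n,W^n)$ through $p_{X|UW}^\tn$, and Bob passes $(V^n,W^n)$ through $p_{Y|VW}^\tn$. The Markov conditions give $\sum_{u,v}p(u,v|k)p(x|u,w)p(y|v,w)=p(x,y|k,w)$. So, for a fixed codebook $a$, the output has law
\begin{align}
P_a(z^n)=\sum_{k^n}p(k^n)\,p\big(z^n\mid k^n,a(k^n)\big).
\end{align}

Averaged over the codebook, the triples $(K_i,W_i,Z_i)$ are i.i.d.\ with law $p_{KWZ}$, and $\E P_a(z^n)=p(z^n)$. Conditioning on these triples does not change the law of any codeword other than $a(K^n)$. Therefore
\begin{align}
\E\left[\frac{P_a(Z^n)}{p(Z^n)}\,\middle|\,K^n,W^n,Z^n\right]\le1+\prod_{i=1}^n\Lambda_i,
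\qquad \Lambda_i=\frac{p(K_i)\,p(Z_i|K_i,W_i)}{p(Z_i)} .
\end{align}
By Jensen's inequality and the bound $\ln(1+x)\le x^s/s$, valid for $0<s\le1$,
\begin{align}
\E D\left(P_a\,\|\,p_{XY}^\tn\right)\le\E\ln\Big(1+\prod_{i=1}^n\Lambda_i\Big)\le\frac1s\left(\E\Lambda_1^s\right)^n .
\end{align}
At $s=0$, the function $\E\Lambda_1^s$ has value $1$ and derivative $\E\ln\Lambda_1=I(Z;K,W)-H(K)<0$. For a small fixed $s>0$ the bound thus tends to zero, and for each $n$ some codebook satisfies it.
\end{proof}

\section{The Binary Symmetric Case}\label{sec:binary}

Throughout this section the source is $\dsbs(p)$ with $0<p<\frac12$, and $\rho=1-2p$.

\subsection{One Pair of Output Bits}

If two locally generated bits have covariance close to $\rho$, then both nearly copy the same source coordinate.

\begin{lemma}\label{lem:pair}
Let $A$ and $B$ be bits such that $A-U^n-V^n-B$ is a Markov chain. There are $j\in[n]$ and $s\in\{-1,1\}$ with
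\begin{align}
\Pr(A\ne sU_j)+\Pr(B\ne sV_j)\le11\cdot\frac{\rho-\Cov(A,B)}{\rho(1-\rho)} .
\end{align}
\end{lemma}

\begin{proof}
Let $f(u^n)=\E[A\mid U^n=u^n]$, $g(v^n)=\E[B\mid V^n=v^n]$ and $h=(f+g)/2$. Define $c_j$ and $\lambda$ from $h$ as in Lemma~\ref{lem:fkn}. We have $\hat f_S\hat g_S\le\hat h_S^2$ and $\sum_{|S|\ge2}\hat h_S^2\le\lambda$. The Markov property and~\eqref{eq:cov} therefore give
\begin{align}
\Cov(A,B)\le\sum_{S\ne\emptyset}\rho^{|S|}\hat h_S^2\le\rho(1-\lambda)+\rho^2\lambda=\rho-\rho(1-\rho)\lambda .
\end{align}
Choose $j$ to maximize $|c_j|$, and $s$ so that $sc_j=|c_j|$. By Lemma~\ref{lem:fkn},
\begin{equation*}
\Pr(A\ne sU_j)+\Pr(B\ne sV_j)=\frac{1-s\hat f_{\{j\}}}2+\frac{1-s\hat g_{\{j\}}}2=1-|c_j|\le1-c_j^2\le11\lambda .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dsbs}(a)}

Let $\tau_i=\dtv(p_{X_iY_i},p_{XY})$. By~\eqref{eq:pinsker} and~\eqref{eq:superadd}, $2\sum_i\tau_i^2\le\epsilon$, and hence $\sum_i\tau_i\le\sqrt{n\epsilon/2}$. Comparing with the target gives $\E[X_iY_i]\ge\rho-2\delta-2\tau_i$ and $|\E X_i|\le2\tau_i$, so
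\begin{align}
\rho-\Cov(X_i,Y_i)\le2\delta+4\tau_i .
\end{align}
Apply Lemma~\ref{lem:pair} to each pair $(X_i,Y_i)$ and sum over $i$. As $\rho(1-\rho)=2p(1-2p)$, we obtain indices $j(i)$ and signs $s_i$ with
\begin{align}\label{eq:sum}
\sum_{i=1}^n\Big[\Pr\big(X_i\ne s_iU_{j(i)}\big)+\Pr\big(Y_i\ne s_iV_{j(i)}\big)\Big]\le\eta .
\end{align}

Suppose that $j(i)=j(k)$ for some $i\ne k$. The event $\{s_iX_i\ne s_kX_k\}$ then has probability at most $\eta$, while under the target it has probability $\frac12$. By~\eqref{eq:pinsker}, $\frac12-\eta\le\sqrt{\epsilon/2}\le\eta$, contradicting $\eta<\frac14$. So $i\mapsto j(i)$ is a permutation.

Let $\sigma$ be its inverse, and let both scalar channels in position $m$ multiply their input by $s_{\sigma(m)}$. The product laws in $D_1$ and $D_2$ are then point masses, and the distance to a point mass is the probability of missing that point. Hence the union bound and~\eqref{eq:sum} give $\E D_1+\E D_2\le\eta$. The last assertion of (a) follows from Markov's inequality.\qed

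\subsection{Counterexample: Proof of Theorem~\ref{thm:dsbs}(b)}

Put
\begin{align}
\theta=1-\frac{2\delta}{\rho}\in[0,1],\qquad t_0=\frac{(1-\theta)^2}{2(1+\theta^2)}\in\left[\delta^2,\tfrac12\right],\qquad t=\max\left\{t_0,\frac2n\right\}\le\frac12 .
\end{align}
Multiplying the $V_i$ by independent signs of mean $\theta$ would simulate the target exactly. We split this noise between the parties, two coordinates at a time.

\paragraph{The scheme.} A \emph{double flip} negates both bits of a pair with probability $t$, and otherwise does nothing. A \emph{single flip} negates only the first bit with probability $(1-\theta^2)/4$, only the second with the same probability, and otherwise does nothing. These operations multiply the pair by independent sign vectors $M$ and $N$, respectively, where
\begin{align}
\E M_1=\E M_2&=1-2t, & \E[M_1M_2]&=1,\\
\E N_1=\E N_2&=(1+\theta^2)/2, & \E[N_1N_2]&=\theta^2 .
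\end{align}
Note that $1-2t_0=2\theta/(1+\theta^2)$. So when $t=t_0$, the signs $M_1N_1$ and $M_2N_2$ have mean $\theta$ and their product has mean $\theta^2$. In particular, they are independent.

Fix $2m$ disjoint pairs of coordinates, where $m=\lfloor n/4\rfloor$. On $m$ of them, Alice performs double flips and Bob performs single flips. On the other $m$ they exchange roles. On each leftover coordinate, Alice copies her bit and Bob multiplies his by a sign of mean $\theta$. All these random choices are independent.

\paragraph{The divergence.} Under both the scheme and the target, $X^n$ is uniform and independent of the vector $(X_iY_i)_{i\le n}$. It is therefore enough to compare the two laws of this vector. They factor over the pairs and the leftover coordinates, and they agree on the latter. On a pair, the scheme gives a law $\mu_t=(1-t)\mu_0+t\mu_1$, where $\mu_0$ and $\mu_1$ are probability laws on $\{-1,1\}^2$. The target gives $\mu_{t_0}$, whose four masses are at least $p^2$. By~\eqref{eq:pinsker}, $D(\mu_t\|\mu_{t_0})\le2(t-t_0)^2/p^2$. Summing over the $2m\le n/2$ pairs,
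\begin{align}
D\left(p_{X^nY^n}\,\|\,p_{XY}^\tn\right)\le\frac{n(t-t_0)^2}{p^2}\le\frac4{p^2n} .
\end{align}
If $\delta\ge\sqrt{2/n}$, then $t=t_0$ and the divergence is zero. Under either hypothesis, then, the scheme is an $(n,\epsilon)$-simulation.

\paragraph{The distance from scalar schemes.} Let $k=\lfloor1/(2t)\rfloor$, so that $1\le k\le m$ and $\frac14\le kt\le\frac12$. Fix Alice's input and $k$ of her double-flip pairs. Let $F$ be the event that her output agrees with her input in the first coordinate of each of these pairs. Define $G$ in the same way using the second coordinates. The events $F$, $G$ and $F\cap G$ all have probability $\gamma=(1-t)^k$, and
\begin{align}
\tfrac12\le1-kt\le\gamma\le e^{-kt}<\tfrac45 .
\end{align}
By~\eqref{eq:test}, her output law is at distance at least $\gamma(1-\gamma)/3\ge\frac4{75}>\frac1{20}$ from every product measure. Permuting coordinates preserves the class of product measures, so $D_1\ge\frac1{20}$ for all $\sigma$ and all scalar channels. Bob's double-flip pairs give the same bound for $D_2$.\qed

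\begin{remark}\label{rem:sharp}
Part (b) with $\delta=0$ shows that $\epsilon=o(1/n)$ cannot be relaxed to $\epsilon=O(1/n)$ in part (a). The same is true of $\delta$. Fix $p$ and take $\delta=1/n$ with $n$ large. Alice outputs $U^n$. Bob tosses one fair coin: on tails he outputs $V^n$, and on heads he flips its bits independently with probability $2\delta/\rho$. The disagreement pattern is an equal mixture of the i.i.d.\ laws with parameters $p$ and $p+2\delta$. Put $\kappa=\delta^2/\big((p+\delta)(1-p-\delta)\big)$. By~\eqref{eq:pinsker}, the divergence is at most
\[
\tfrac12\big((1+\kappa)^n+(1-\kappa)^n\big)-1=O(n^{-2}).
\]
However, the events that Bob flips nothing in the first half, and nothing in the second half, have covariance tending to $(1-e^{-1/\rho})^2/4$. By~\eqref{eq:test}, $D_2$ stays bounded away from zero.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

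For fixed $0<p<\frac12$, the stability theorem of~\cite{BSKW} follows from Pinsker's inequality, the Fourier formula~\eqref{eq:cov} and the cosine estimate~\eqref{eq:cos}. The resulting error bound is linear in $n\delta+\sqrt{n\epsilon}$, where~\cite{BSKW} obtains the square root of this quantity, and neither hypothesis $o(1/n)$ can be relaxed to $O(1/n)$. For exact simulation, $\epsilon=0$, our results leave a gap between $\delta=o(1/n)$ and $\delta$ of order $1/\sqrt n$. We also do not address the conjecture of~\cite{BSKW} that a source with trivial common part can simulate only the targets reachable by scalar channels.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:endpoints}}

Fix $m=\lfloor n/3\rfloor$ disjoint triples of coordinates. Both parties apply the bijection $(a,b,c)\mapsto(ac,bc,c)$ to each triple. This preserves the source law, because $U^n$ and $V^n$ are uniform and are either equal or independent. Alice then flips the first coordinate of each triple with probability $\delta$, and Bob flips each of the remaining coordinates with probability $\delta$, all independently. The result is an exact simulation. (Recall that $\delta=0$ if $p=\frac12$.)

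Alice's output always satisfies $X_j=U_jU_l$ for each triple $(i,j,l)$. Consider any scalar scheme with its permutation undone. Its outputs $\tilde X_1,\dots,\tilde X_n$ read distinct single input coordinates and use independent randomness. Then $\E(1-D_1)$ is at most the probability that all $m$ events $\{\tilde X_j=U_jU_l\}$ occur.

Each event has probability $\frac12$, since $\tilde X_j$ fails to read at least one of $U_j$ and $U_l$. Each involves at most three input coordinates, and each coordinate is involved in at most two events. We can thus greedily choose at least $m/4$ events that involve disjoint sets of coordinates, and these are independent. Hence $\E(1-D_1)\le2^{-m/4}$. The identities $Y_i=V_iV_l$ give the same bound for $D_2$.\qed

\subsection{Equality Does Not Suffice in Theorem~\ref{thm:region}}\label{app:equality}

Let $U=V=K$ be uniform on four points. Let $X=Y=W$ be independent of $K$, with law $(\frac12,\frac18,\frac18,\frac18,\frac18)$. Both Markov conditions hold, and $I(X,Y;K,W)=H(W)=\ln4=H(K)$.

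In any simulation with finite divergence, $X^n=Y^n$ almost surely. The two outputs are conditionally independent given $U^n$, so they are functions of $U^n$ and take at most $4^n$ values. A sequence containing $\ell$ symbols of probability $\frac18$ has target probability $2^{-n-2\ell}$, which is at most $4^{-n}/4$ if $\ell\ge n/2+1$. The sequences with $\ell<n/2+1$ have total target probability $\frac12+o(1)$. The support of the output therefore has target probability at most $\frac34+o(1)$, and the divergence is at least $\ln\frac43-o(1)$. So $p_{XY}$ is not simulable.

\end{document}
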